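# Heap Scheduling and Improved Approximations for Throughput Maximization in Wireless Networks with Delay Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider routing, rate selection and scheduling in a multi-hop wireless network where each session $c$ has a target average delay $\Delta(c)$. For unit-disk networks, Pei, Parthasarathy, Srinivasan and Vullikanti obtained an $\Omega(\log\log\Delta_m/\log\Delta_m)$ fraction of the optimal throughput, where $\Delta_m=\max_c\Delta(c)$, with a delay bound more than quadratic in $\Delta(c)$. In their model, which has i.i.d. arrivals of bounded second moment, we obtain an expected $\Omega(\epsilon)$ fraction with delay $(1+\epsilon)\Delta(c)+O_\epsilon(1)$, for any $\epsilon\in(0,1]$. For Poisson or Bernoulli arrivals, we allow any conflict graph and remove the additive term: the fraction is $\epsilon/(30I_{max})$, where $I_{max}$ is the interference degree, and the delay is at most $(1+\epsilon)\Delta(c)$. For general conflict graphs and every bound $I_{max}\ge3$, this fraction is the best possible in polynomial time up to a factor $O(\log^2(I_{max}/\epsilon))$, unless $NP\subseteq BPP$. The algorithms use a new centralized scheduling scheme whose state has a product-form stationary distribution.**

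***Index Terms*—Approximation Algorithms, End-to-end Delay, Heaps of Pieces, Product Form, Throughput.**

## I. Introduction

A packet that travels $k$ hops needs at least $k$ time slots. In a wireless network it must also wait for interfering transmissions, and this waiting grows with the traffic. The *Delay-constrained Throughput Maximization* (DCTM) problem of Pei, Parthasarathy, Srinivasan and Vullikanti [1] asks how much traffic can be carried when each session $c$ must have average delay at most $\Delta(c)$. The rates, the routes and the schedule may all be chosen. The problem is NP-hard, so one looks for a $(\beta_1,\beta_2)$-approximation, which carries a $\beta_1$ fraction of the optimal throughput with delays at most $\beta_2\Delta(c)$.

The main result of [1] (Theorem 2 and Corollary 1 there) applies to unit-disk networks. With $\Delta_m=\max_c\Delta(c)$, it gives

$$\text{throughput fraction }\ \Omega\Big(\frac{\log\log\Delta_m}{\log\Delta_m}\Big),\qquad \text{delay }\ O\Big(\Big(\frac{\log\Delta_m}{\log\log\Delta_m}\,\Delta(c)\Big)^2\Big).$$

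We know of no later improvement for DCTM. For fixed routes, delay proportional to the hop count is known under primary interference [2], while the guarantees of [2] for general conflict graphs deteriorate with the maximum degree. Even a constant factor in delay is a serious loss when the target comes from an application. We therefore ask how much throughput can be retained if the targets may be exceeded only by a factor $1+\epsilon$. Throughout, $\epsilon\in(0,1]$, and $I_{max}$ is the interference degree.

The paper makes three contributions.

1. *Delay close to the hop count.* We introduce *heap scheduling*, which applies to any conflict graph and any routes. Suppose the arrivals are *smooth*, a class that includes Poisson and Bernoulli arrivals, and the load on each interference neighborhood is at most $\rho\le1/16$. Then a flow with $k$ hops has average delay at most $(1+30\rho)k$ (Theorem 2). This does not depend on the network size, the degrees in the conflict graph, or the flow's own rate $\lambda$. The corresponding bound in [1] is $O(k^2/\lambda^2)$. For the general arrivals of [1] and $\rho\le1/32$, our bound is $(1+120\rho)k+O(1/\lambda^2)$.

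2. *Approximation algorithms for* DCTM. For smooth arrivals and any conflict graph, we give an $\big(\epsilon/(30I_{max}),\,1+\epsilon\big)$-approximation (Theorem 3). It also accommodates homogeneous linear fairness constraints; fairness was left open in [1]. For the unit-disk model and general arrivals of [1], we obtain an expected $\Omega(\epsilon)$ fraction of the optimum with delay $(1+\epsilon)\Delta(c)+O(\epsilon^{-4}\log^2(2/\epsilon))$ (Theorem 4). Taking $\epsilon=1$ makes both approximation factors constant.

3. *A nearly matching hardness bound.* Consider general conflict graphs with $I_{max}\le I$, where $I\ge3$, and Poisson or Bernoulli arrivals. Unless $NP\subseteq BPP$, every polynomial-time $(\beta,1+\epsilon)$-approximation has $\beta=O\big((\epsilon/I)\log^2(I/\epsilon)\big)$ (Theorem 1). Thus Theorem 3 has the right joint dependence on $\epsilon$ and $I_{max}$, up to the logarithmic factor.

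Unlike the random-access scheme of [1], heap scheduling uses a global state. The version in Theorem 4 can be run without control messages if the nodes share randomness. The hardness bound does not cover unit-disk networks.

**Organization.** Section II reviews earlier work, and Section III defines the model and the scheduling scheme. Section IV proves the hardness bound. Section V proves the delay bounds for given rates, and Section VI shows how to choose the rates and routes. Section VII lists open problems.

## II. Related Work

*Wired networks:* Leighton, Maggs and Rao [3] schedule a fixed set of packets in time $O(\text{congestion}+\text{dilation})$. Andrews et al. [4] extend this to regulated sessions, with delay $O(k+1/\lambda)$. Their packets wait at the source for a token and then follow it, a device we also use.

*Product-form methods:* Networks of preemptive last-in-first-out (LIFO) queues have product-form stationary distributions [5]. El Gamal et al. [6] and Jagabathula and Shah [2] emulate such networks in slotted time to bound delays. Shah, Walton and Zhong [7] emulate the store-and-forward allocation, which also has a product form; see Walton [8] for its behavior on perfect conflict graphs. The closest predecessor of our scheduler is [2], from which we take the idea of following a virtual LIFO system. Our virtual system is already slotted and already respects interference. This is what allows the delay per hop to approach one slot.

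*Arbitrary wireless networks:* Huang, Lin and Wang [9] combine window-based flow control with distributed scheduling under one-hop interference. Their delay bound is linear in the hop count, with a coefficient that depends on the flow's rate. Tsanikidis and Ghaderi [10], [11] give approximation algorithms for hard deadlines when the link capacity, or the number of channels, grows logarithmically with the route length. Here there is one channel of unit capacity. Jones and Modiano [12] study hard deadlines for deterministic traffic on fixed routes. They find a deadline-optimal policy for a solitary flow and sufficient conditions for several flows. Table I compares the bounds that apply to general conflict graphs.

TABLE I: Average delay of a $k$-hop flow of rate $\lambda$. Here $D$ is the maximum degree of the conflict graph. The first row is as reported in [1].

| Result | Fraction of capacity region | Delay bound |
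|---|---|---|
| [2] | $\Omega(1/D^2)$ | $O(kD^2)$ |
| [1], general arrivals | $\Omega(1/I_{max})$ | $O(k^2/\lambda^2)$ |
| Theorem 2, general arrivals | $\epsilon/(120I_{max})$ | $(1+\epsilon)k+O(1/\lambda^2)$ |
| Theorem 2, smooth arrivals | $\epsilon/(30I_{max})$ | $(1+\epsilon)k$ |

*Techniques from other areas:* Heaps of pieces and their decomposition into pyramids come from Cartier and Foata [13] and Viennot [14]. Lemma 2 is a standard type of cluster-expansion estimate, in the style of Kotecký and Preiss [15]; we include a proof. The linear program and the shortcutting of paths in Section VI follow [1]. Our rounding uses sampling and alteration in order of size, as in [16], [17]. The link between wait-free schedules and graph coloring, which underlies Section IV, appears in work on direct routing [18].

## III. Network Model and Scheduling

### A. Network Model

We use the model of [1]. The network is a directed graph $G=(\mathcal V,\mathcal L)$ with a symmetric interference relation on its links. Let $\mathcal N(l)$ consist of $l$ and the links that interfere with it. Links $l,l'$ *conflict* if $l'\in\mathcal N(l)$. In each slot, a set of pairwise non-conflicting links may each carry one packet. The *interference degree* $I_{max}\ge1$ is the largest number of pairwise non-conflicting links in any $\mathcal N(l)$.

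In the *$h$-hop unit-disk model*, nodes are points in the plane, and two nodes are linked in both directions exactly when their distance is at most 1. Two links conflict when they have ends at most $h$ hops apart, where $h$ is a constant.

A session $c$ has a source, a different destination, and a target $\Delta(c)\ge1$. Its possible *flows* $f\in\mathcal F(c)$ are the simple paths from the source to the destination. Let $|f|$ be the number of links of $f$, and $m(f,l)$ the number of them in $\mathcal N(l)$. The *load* of a vector $y()$ of flow rates is

$$\rho(y)=\max_{l\in\mathcal L}\ \sum_f y(f)\,m(f,l).$$

The network is empty at slot 0. During slot $t$, a number $A_f(t)$ of packets arrive for flow $f$, and they can be sent from slot $t+1$ on. These variables are independent over flows and slots, and identically distributed over slots, with mean $\lambda(f)$. Flows of rate zero are ignored. We consider two classes of arrivals.

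- *General arrivals*, as in [1], satisfy $\mathbb E\{A_f(t)^2\}\le A^{(2)}$ for a constant $A^{(2)}$.
- *Smooth arrivals* have a known distribution with $\Pr\{A_f(t)\ge j\}\le\lambda(f)^j$ for all $j\ge1$. Bernoulli arrivals are smooth. So are Poisson arrivals, for which this probability is at most $\lambda(f)^j/j!$.

### B. Throughput, Delay and Problem Definition

The delay of a packet is the number of slots at whose start it is in the network. Let $Q_f(t)$ count the packets of $f$ in the network at the start of slot $t$, including those at the source. Average delay is defined through Little's law:

$$\overline D(f)=\limsup_{T\to\infty}\frac1{\lambda(f)T}\sum_{t<T}\mathbb E\{Q_f(t)\}.$$

The delay $\overline D(c)$ of a session is defined in the same way from its total backlog and its total rate $\lambda(c)$. It is at most the rate-weighted mean of the delays of its flows.

The system is *stable* if all these delays are finite. In that case the expected total backlog is bounded along some sequence $T\to\infty$. Along that sequence, for every $f$,

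$$\mathbb E\{\text{packets of $f$ delivered before slot }T\}=\lambda(f)T-O(1).\tag{1}$$

Let $OPT(\Delta())$ be the supremum of $\sum_c\lambda(c)$ over all routes, rates and scheduling policies with $\overline D(c)\le\Delta(c)$ for every session of positive rate. A $(\beta_1,\beta_2)$-approximation attains total rate at least $\beta_1OPT(\Delta())$ with $\overline D(c)\le\beta_2\Delta(c)$.

### C. Heap Scheduling

The scheduler maintains a virtual system of *tokens*, which the packets follow. It has a parameter $x(f)\in(0,1)$ for each flow in use.

**Stages.** A flow $f=(l_1,\dots,l_k)$ has stages $(f,0),\dots,(f,k)$. Stage $(f,i)$ is the position between $l_i$ and $l_{i+1}$, and it *touches* whichever of these two links exist. Stages $s,s'$ are *adjacent*, written $s\sim s'$, if a link touched by $s$ conflicts with a link touched by $s'$. In particular, $s\sim s$ and $(f,i-1)\sim(f,i)$.

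**Heaps.** A *heap* is a finite word whose letters are stages. Two words are identified if one can be obtained from the other by repeatedly swapping consecutive letters $s,s'$ with $s\not\sim s'$. Each occurrence of a letter is a token, and tokens are called adjacent when their stages are.

A token is *exposed* if no later token is adjacent to it. It is *isolated* if no other token is adjacent to it. Two exposed tokens are never adjacent, so they have different stages. A heap $H$ has an exposed token at stage $s$ exactly when $H=H's$ for some heap $H'$, and $H'$ is then unique.

**Rounds.** The heap $H_0$ is empty. At the end of slot $t$, *round* $t$ transforms $H_t$ into $H_{t+1}$. The flows take turns in a fixed order. A flow $f$ with stages $s_0,\dots,s_k$ does the following in its turn.

1. *Deletion.* While there is an exposed token at $s_k$, delete it.
2. *Advance.* For $i=k,k-1,\dots,1$: if the current heap is $H's_{i-1}$, replace it by $H's_i$. We regard this as one token *advancing over* $l_i$.
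3. *Birth.* Append $B_f(t)$ new tokens at $s_0$.

The variables $B_f(t)$ are independent over $f$ and $t$, with

$$\Pr\{B_f(t)=j\}=(1-x(f))\,x(f)^j,\qquad j\ge0.\tag{2}$$

A token advances at most once in a round. It does not advance in the round of its birth, and it is not deleted in a round in which it advances. For a single flow on a single link, the tokens at stage 0 form a slotted LIFO queue.

**Attaching packets to tokens.** Each newborn token carries at most one packet of its flow.

- For smooth arrivals, set $x(f)=\lambda(f)$. The law (2) stochastically dominates that of $A_f(t)$. Sample $B_f(t)\ge A_f(t)$ from the monotone coupling, conditionally on $A_f(t)$. Every packet then receives a token at the end of its arrival slot.
- For general arrivals, set $x(f)=2\lambda(f)$ and sample $B_f(t)$ independently of the arrivals. Packets queue at the source, and each newborn token takes one if any is waiting. The heap is now independent of the traffic, so nodes that know the routes and rates can each compute it from shared random bits.

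**Transmissions.** Consider an attached packet that has crossed $j<|f|$ links. It crosses its next link in slot $t$ if either

- (a) its token is at stage $(f,j+1)$ in $H_t$, or
- (b) its token is at stage $(f,j)$ and is isolated in $H_t$.

Rule (a) keeps the packet up with its token. Rule (b) lets it run one slot ahead when no other token is nearby, which avoids an additive term in the delay.

## IV. Approximation Hardness of DCTM

**Theorem 1:** There is an absolute constant $C$ with the following property. Fix an integer $I\ge3$ and $\epsilon\in(0,1]$, and let the arrivals be Bernoulli or Poisson. Unless $NP\subseteq BPP$, every polynomial-time $(\beta,1+\epsilon)$-approximation for DCTM on general conflict graphs with $I_{max}\le I$, where $\beta\in(0,1]$, satisfies

$$\beta\le C\,\frac{\epsilon}{I}\,\log^2\frac I\epsilon .$$

We use the following theorem of Bhangale and Khot [19]. There is a constant $c_0>0$ such that, for every sufficiently large constant $d$, it is NP-hard under randomized reductions to approximate the independence number of graphs of maximum degree $d$ within a factor $c_0d/\log^2d$.

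*Proof:* By increasing $C$, we may assume that $I/\epsilon$ is large. Put

$$r=\max\{1,\lfloor1/(4\epsilon)\rfloor\},\qquad d=\lfloor(I-2)r/2\rfloor=\Theta(I/\epsilon).$$

Let $\Gamma$ be a graph of maximum degree at most $d$ and independence number $\alpha$. Greedily partition its edges into at most $2d\le(I-2)r$ matchings. Group these into subgraphs $\Gamma_1,\dots,\Gamma_r$, each of maximum degree at most $I-2$.

For each vertex of $\Gamma$, create a session on its own node-disjoint path of $k=8r$ links, with target delay $k+1$. Divide each path into eight blocks of $r$ links. Consecutive links of a path interfere. In addition, for each edge $uv$ of $\Gamma_j$ and each $b\in\{1,\dots,8\}$, the $j$th link of block $b$ on the path of $u$ interferes with the corresponding link on the path of $v$. Every link interferes with at most $I$ others, so $I_{max}\le I$.

(1) **The optimum is at least $\alpha/8$.** Give rate $\lambda=1/8$ to each session in a maximum independent set. In every even slot, each source releases one packet if it has any, and released packets never stop. No conflicts occur.

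Let $Y_n$ be the number of packets left behind at a source in slot $2n$. Then $Y_{n+1}=[Y_n+A'-1]^+$, where $A'$ is the number of arrivals in two slots. We have $\mathbb E\{A'\}=1/4$ and $\mathbb E\{A'(A'-1)\}\le1/16$. The identity

$$Y_{n+1}(Y_{n+1}+1)=Y_n(Y_n+1)-2Y_n(1-A')+A'(A'-1)$$

shows, after taking expectations and summing, that the time average of $\mathbb E\{Y_n\}$ is at most $1/24$. The mean number of waiting packets per slot is therefore at most $1/24+\lambda/2$. Dividing by $\lambda$ gives an average wait of at most $5/6$, so the targets are met.

(2) **Delays of at most $(1+\epsilon)(k+1)$ force total rate $\Lambda\le2\alpha$.** Consider the packets delivered before slot $T$, with $T$ in the sequence of (1). In expectation they make $8\Lambda T-O(1)$ traversals of blocks. Call a traversal *direct* if it uses $r$ consecutive slots.

If $r=1$, every traversal is direct. Otherwise $\epsilon k\le2$, so the average delays are at most $k+4$. These packets then wait for at most $4\Lambda T+o(T)$ slots in total, in expectation. Each waiting slot spoils at most one traversal. In both cases, the expected number of direct traversals is at least $4\Lambda T-o(T)$.

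Direct traversals that have the same block index and the same starting slot use their $j$th links simultaneously, for every $j$. They must therefore belong to distinct, pairwise non-adjacent vertices of $\Gamma$. Hence there are at most $8\alpha T$ direct traversals, and $\Lambda\le2\alpha$.

The total rate returned by a $(\beta,1+\epsilon)$-approximation thus lies in $[\beta\alpha/8,\,2\alpha]$. It determines $\alpha$ within a factor $16/\beta$, and the theorem follows from [19]. ■

## V. Delay Upper-bounds

**Theorem 2:** Fix any conflict graph and any flow rates $\lambda()$, and let $\rho=\rho(\lambda)$. In each of the following cases, heap scheduling is conflict-free and stable.

(i) If the arrivals are smooth and $\rho\le1/16$, then every flow has
$$\overline D(f)\le(1+30\rho)\,|f|.$$

(ii) If the arrivals are general and $\rho\le1/32$, then every flow has
$$\overline D(f)\le(1+120\rho)\,|f|+\frac{3A^{(2)}}{\lambda(f)^2}.$$

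We first check that the schedule is feasible. We then find the stationary distribution of the heap and use it to bound how often tokens meet. Finally, we charge the waiting of the packets to these meetings.

Write $\rho_x=\rho(x)$, which is at most $1/16$ in both cases. Let $x_s=x(f)$ for each stage $s$ of $f$. A stage touches at most two links, and each link of a flow is touched by two stages of that flow. Hence

$$\sum_{s'\sim s}x_{s'}\le4\rho_x\qquad\text{for every stage }s.\tag{3}$$

(1) **Feasibility.**

**Lemma 1:** No two transmissions in a slot conflict. Moreover, if a packet's token is at stage $(f,i)$ in $H_t$, then the packet has crossed at least $i$ links by the end of slot $t$.

*Proof:* We first show that two tokens cannot advance over conflicting links in one round. Suppose that $u$ advances over $l$, and later in the round $v$ advances over $l'\in\mathcal N(l)$. The token $v$ was present from the start of the round, at a stage touching $l'$. The advance of $u$ placed $u$ after $v$ in the word, at a stage touching $l$, and $u$ stays there for the rest of the round. So $v$ is not exposed, which is a contradiction.

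Now use induction on $t$. Tokens are born at stage 0 and advance at most once per round. By the induction hypothesis, a packet is therefore at most one link behind its token at the start of slot $t$. It is behind only if the token advanced over that link in round $t-1$. So the transmissions under rule (a) do not conflict with each other.

Under either rule, a packet uses a link touched by the stage of its token in $H_t$. Conflicting transmissions would therefore have adjacent tokens. A token under rule (b) is isolated, so its packet conflicts with no other. All transmissions succeed, and rule (a) brings every packet that was behind level with its token. ■

(2) **A measure on heaps.** Let the weight $w(H)$ be the product of $x_s$ over the tokens of $H$, and let $Z=\sum_Hw(H)$.

**Lemma 2:** The sum $Z$ is finite. Under the distribution $\pi(H)=w(H)/Z$, the expected number of tokens at stage $s$ is at most $(1+8\rho_x)x_s$. The expected number of non-isolated tokens at $s$ is at most $14\rho_xx_s$.

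*Proof:* Write $u\preceq v$ if there are tokens $u=u_1,\dots,u_j=v$, occurring in this order, with each adjacent to the next. This is a partial order whose maximal elements are the exposed tokens. A *pyramid with apex $s$* is a heap with exactly one exposed token, which is at stage $s$.

For any token $v$ of $H$, allowed swaps move the tokens $u\preceq v$ to the front of the word. This gives a factorization

$$H=PH',\tag{4}$$

where $P$ is a pyramid whose exposed token is $v$. If $v$ is exposed in $H$, the exposed tokens of $H'$ are exactly the other exposed tokens of $H$. Repeating, we write every heap as a product of pyramids, one for each exposed token, taken in a fixed order of the stages.

Let $p_s(n)$ be the total weight of pyramids with apex $s$ and at most $n$ tokens. By the last factorization, the heaps with at most $n$ tokens whose exposed stages all lie in a set $U$ have total weight at most $\prod_{s\in U}(1+p_s(n))$. A pyramid with apex $s$ has the form $H's$, where every exposed token of $H'$ is adjacent to $s$. Therefore

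$$p_s(n+1)\le x_s\prod_{s'\sim s}\big(1+p_{s'}(n)\big),\qquad p_s(0)=0.$$

Suppose that $p_{s'}(n)\le(1+8\rho_x)x_{s'}\le\frac32x_{s'}$ for all $s'$. Then (3) gives

$$p_s(n+1)\le x_se^{6\rho_x}\le(1+8\rho_x)x_s.$$

The last inequality holds for $0\le\rho_x\le1/16$ by convexity, since $e^{3/8}<3/2$. By induction, $p_s:=\lim_np_s(n)\le(1+8\rho_x)x_s$, and $Z\le\prod_s(1+p_s)<\infty$.

In (4), the pair $(P,H')$ determines both $H$ and $v$. The total weight of heaps with a marked token at $s$ is thus at most $p_sZ$. This proves the first bound.

The heaps with an isolated token at $s$ are exactly the heaps $H's$ in which $H'$ has no token adjacent to $s$. By the first bound, the union bound and (3), their total probability is

$$x_s\,\pi\{\text{no token is adjacent to }s\}\ \ge\ x_s(1-6\rho_x).$$

Subtracting this from the first bound gives the second. ■

(3) **Stationarity.**

**Lemma 3:** The distribution $\pi$ is stationary for the Markov chain $(H_t)$. In stationarity, for each link of $f$, a token of $f$ advances over it in a given round with probability $x(f)/(1-x(f))$. From the empty heap, these probabilities and the expectations in Lemma 2 converge to their stationary values.

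*Proof:* We show that each turn preserves $\pi$. Fix a flow with stages $s_0,\dots,s_k$ and parameter $x$. Let $\mathcal H_i$ be the set of heaps with no exposed token at $s_i$, and let $\pi_i$ be $\pi$ conditioned on $\mathcal H_i$.

Every heap has a unique expression $H's_i^{\,j}$ with $H'\in\mathcal H_i$ and $j\ge0$, and its weight is $w(H')x^j$. So under $\pi$ the two parts are independent, $H'$ has law $\pi_i$, and $j$ has law (2). Taking $i=k$ shows that deletion transforms $\pi$ into $\pi_k$. Taking $i=0$ shows that birth transforms $\pi_0$ into $\pi$.

It remains to show that step $i$ of the advance transforms $\pi_i$ into $\pi_{i-1}$. Since $s_{i-1}\sim s_i$, these two stages are never exposed together. Hence we have disjoint unions

$$\begin{aligned}
\mathcal H_i&=(\mathcal H_i\cap\mathcal H_{i-1})\ \cup\ \{H's_{i-1}:H'\text{ a heap}\},\\
\mathcal H_{i-1}&=(\mathcal H_i\cap\mathcal H_{i-1})\ \cup\ \{H's_i:H'\text{ a heap}\}.
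\end{aligned}$$

Step $i$ fixes the common part and sends $H's_{i-1}$ to $H's_i$. It is a weight-preserving bijection from $\mathcal H_i$ to $\mathcal H_{i-1}$, as required. The heaps $H's_{i-1}$ have total weight $xZ$, and $\mathcal H_i$ has weight $(1-x)Z$. So an advance occurs with probability $x/(1-x)$.

For convergence, consider a round without births on a nonempty heap. Some token advances or is deleted, since otherwise the heap would stay fixed and its last token would be exposed when its stage was inspected. Thus the empty heap can be reached from every state, and it has a self-loop. All states are recurrent because $\pi$ is positive and stationary. The chain is therefore irreducible, aperiodic and positive recurrent, and the law of $H_t$ converges to $\pi$.

Stationarity also gives $\Pr\{H_t=H\}\le\pi(H)/\pi(\emptyset)$ for the chain started empty. Expectations of $\pi$-integrable functions then converge by dominated convergence. ■

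(4) **Delay of attached packets.** Fix a flow $f$ with $k$ links. A token of $f$ at one of the stages $0,\dots,k-1$ in $H_t$ *stalls* at time $t$ if it does not advance in round $t$. It is *crowded* at time $t$ if it is not isolated in $H_t$. Apply Lemmas 2 and 3 to each of these $k$ stages, and use $x(f)/(1-x(f))\ge x(f)$. This gives

$$\begin{aligned}
\lim_{t\to\infty}\mathbb E\{\text{number of stalled tokens of $f$ at time }t\}&\le8\rho_x\,x(f)\,k,\\
\lim_{t\to\infty}\mathbb E\{\text{number of crowded tokens of $f$ at time }t\}&\le14\rho_x\,x(f)\,k.
\end{aligned}\tag{5}$$

**Lemma 4:** Let $R_f(t)$ be the number of attached, undelivered packets of $f$ at the start of slot $t$. Then

$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\{R_f(t)\}\le\big(\lambda(f)+30\rho_x\,x(f)\big)k.$$

*Proof:* Take a packet attached in round $t_0<T$, and let $\tau$ be its contribution to $\sum_{t\le T}R_f(t)$. Let $\sigma$ and $\gamma$ count the times $t\le T$ at which its token stalls and is crowded, respectively. We claim that

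$$\tau\le k+2\sigma+\gamma.\tag{6}$$

We may assume that $\tau>k$. If the token neither stalled nor was crowded at times $t_0+1,\dots,t_0+k$, rule (b) would move the packet in each of these slots and deliver it. Hence $\sigma+\gamma\ge1$.

The packet is undelivered at the end of slot $t_0+\tau-1$. By Lemma 1, its token advanced at most $k-1$ times in the $\tau-2$ rounds $t_0+1,\dots,t_0+\tau-2$. So $\tau\le k+1+\sigma$, and (6) follows.

Sum (6) over the packets attached before round $T$. They have distinct tokens, and their expected number is at most $\lambda(f)T$. The lemma now follows from (5), since $2\cdot8+14=30$. ■

(5) **Average end-to-end delay.** For smooth arrivals, $Q_f=R_f$, $x=\lambda$ and $\rho_x=\rho$. Lemma 4 gives part (i) of Theorem 2.

For general arrivals, $x=2\lambda$ and $\rho_x=2\rho$. The attached packets therefore contribute at most $(1+120\rho)|f|$ to the delay. The number of packets still waiting for a token satisfies

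$$W(t+1)=[W(t)+A_f(t)-B_f(t)]^+.$$

We have $\mathbb E\{B_f(t)\}\ge2\lambda(f)$. Since $x(f)\le1/16$, we also have

$$\mathbb E\{B_f(t)^2\}=\frac{x(f)(1+x(f))}{(1-x(f))^2}\le4\lambda(f)\le4A^{(2)},$$

where the last step holds because $A_f(t)$ is integer-valued. Squaring the recursion gives

$$\mathbb E\{W(t+1)^2\}-\mathbb E\{W(t)^2\}\le5A^{(2)}-2\lambda(f)\,\mathbb E\{W(t)\}.$$

Summing over $t$ bounds the time average of $\mathbb E\{W(t)\}$ by $5A^{(2)}/(2\lambda(f))$. Dividing by $\lambda(f)$ proves part (ii). ■

## VI. Multi-commodity Flows with Delay Guarantees

We now choose the rates and routes.

**Theorem 3:** Let the conflict graph be arbitrary, the arrivals smooth, and $\epsilon\in(0,1]$. In polynomial time one can compute routes and rates such that, under heap scheduling,

$$\sum_c\lambda(c)\ge\frac{\epsilon}{30I_{max}}\,OPT(\Delta()),\qquad \overline D(c)\le(1+\epsilon)\Delta(c)$$

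for every session $c$ of positive rate. The same guarantee holds if both the optimum and the algorithm must satisfy given homogeneous linear constraints on the session rates, such as the fairness constraints $\lambda(c)\ge\phi\lambda(c')$.

**Theorem 4:** Consider the $h$-hop unit-disk model with general arrivals, and let $\epsilon\in(0,1]$. A randomized polynomial-time algorithm computes routes and rates with

$$\mathbb E\Big\{\sum_c\lambda(c)\Big\}=\Omega(\epsilon)\,OPT(\Delta()).$$

For every output of the algorithm and every session $c$ of positive rate, the routes have length at most $2\Delta(c)$, and heap scheduling gives

$$\overline D(c)\le(1+\epsilon)\Delta(c)+O\big(\epsilon^{-4}\log^2(2/\epsilon)\big).$$

The implied constants depend only on $h$ and $A^{(2)}$.

Since $\Delta(c)\ge1$, the choice $\epsilon=1$ gives the following.

**Corollary 1:** In the $h$-hop unit-disk model with general arrivals, DCTM has a randomized polynomial-time $(\Omega(1),O(1))$-approximation, with throughput measured in expectation.

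Theorem 3 needs only Step 1 below. For Theorem 4 we must also control the term $3A^{(2)}/\lambda(f)^2$, so every flow in use must have a rate that is not too small. Steps 2–5 achieve this while nearly preserving the bound on each session's mean path length.

(Step 1) **Linear programming formulation.** Apart from the right-hand side of (7c), this is the program of [1].

$$\begin{aligned}
\textbf{LP:}\quad\max\ &\sum_cy(c)\qquad\text{over }y\ge0\\
\text{s.t.}\quad&y(c)=\sum_{f\in\mathcal F(c)}y(f)&&\forall c,&&\text{(7a)}\\
&\sum_{f\in\mathcal F(c)}y(f)\,|f|\le\Delta(c)\,y(c)&&\forall c,&&\text{(7b)}\\
&\sum_fy(f)\,m(f,l)\le I_{max}&&\forall l.&&\text{(7c)}
\end{aligned}$$

**Lemma 5:** Any rate vector that meets the delay targets under some scheduling policy is feasible for (LP). In particular, $OPT^{LP}\ge OPT(\Delta())$.

*Proof:* Each delivered packet of $f$ has delay at least $|f|$ and has made $m(f,l)$ transmissions in $\mathcal N(l)$. At most $I_{max}$ transmissions per slot take place in $\mathcal N(l)$. Sum over the packets delivered before slot $T$, divide by $T$, and use (1). This gives (7b) and (7c). ■

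To solve (LP), use a variable $y(l,c)$ for each link and session, with flow conservation. The left sides of (7b) and (7c) become $\sum_ly(l,c)$ and $\sum_{l'\in\mathcal N(l)}\sum_cy(l',c)$. Decompose the solution into polynomially many paths and cycles. Discarding the cycles preserves feasibility and leaves an optimal solution $y^*$.

*Proof of Theorem 3:* Set $\lambda=\epsilon y^*/(30I_{max})$. Then $\rho(\lambda)\le\epsilon/30$, and Theorem 2(i) gives $\overline D(f)\le(1+\epsilon)|f|$. By (7b), $\overline D(c)\le(1+\epsilon)\Delta(c)$. Lemma 5 gives the throughput bound. Homogeneous linear constraints can be added to (LP), and they are preserved by the scaling. ■

The rest of this section proves Theorem 4. We work in the unit-disk model and write $I=I_{max}$ and $M=4(2h+3)^2$.

(Step 2) **Path refinement.** Move the flow on each path $f$ to a shortest source–destination path $f'$ in the subgraph induced by the nodes of $f$. Call the result $y'$. The session rates are unchanged, and (7b) still holds.

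**Lemma 6:** We have $I\le(2h+3)^2$ and $\rho(y')\le4I$. Every refined path satisfies $m(f',l)\le M$ for all $l$.

*Proof:* Let $U(l)$ be the set of nodes within $h$ hops of an end of $l$. Then $\mathcal N(l)$ consists of the links with an end in $U(l)$. The set $U(l)$ lies in a disk of radius $h+1$. By packing disks of radius $1/2$, it contains at most $(2h+3)^2$ pairwise unlinked nodes. For $h\ge1$, ends of non-conflicting links are distinct and unlinked, which bounds $I$. For $h=0$ we have $I\le2$.

Writing $V(f)$ for the node set of $f$, we have

$$m(f',l)\le2|V(f')\cap U(l)|\le2|V(f)\cap U(l)|\le4m(f,l).$$

With (7c), this gives $\rho(y')\le4I$. The path $f'$ has no chords, so its odd-numbered nodes are pairwise unlinked, as are its even-numbered nodes. Hence $|V(f')\cap U(l)|\le2(2h+3)^2$, and $m(f',l)\le M$. ■

(Step 3) **Bundling and filtering.** Discarding every path longer than $(1+\epsilon)\Delta(c)$ could cost a second factor of $\epsilon$ in throughput. Instead we pair long paths with short ones and round them together.

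A *bundle* $b$ of session $c$ consists of a rate $y_b$ and a probability distribution $\theta_b$ on one or two paths of $c$. It sends flow $y_b\theta_b(f)$ along $f$.

**Lemma 7:** In polynomial time one can find bundles that together send at most $y'(f)$ along each path $f$, and satisfy $\sum_by_b\ge OPT^{LP}/2$. In each bundle of session $c$, every path has length at most $2\Delta(c)$ and share $\theta_b(f)\ge\epsilon/8$, and

$$\sum_f\theta_b(f)\,|f|\le(1+\epsilon/7)\Delta(c).$$

*Proof:* Fix $c$ and write $\Delta=\Delta(c)$. Suppose a path $q$ with $|q|>\Delta$ still has flow. By (7b), so does a path $p$ with $|p|<\Delta$. Choose $\theta\in(0,1)$ with $\theta|p|+(1-\theta)|q|=\Delta$. Remove flow from $p$ and $q$ in the ratio $\theta:(1-\theta)$ until one is exhausted, and make the removed flow a bundle. The remaining flow still satisfies (7b). When no long path is left, make each remaining path a bundle by itself.

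Now trim each pair, using $|q|\le\Delta/(1-\theta)$.

- If $\theta\ge1/2$, keep only the flow on $p$.
- If $\theta\le\epsilon/8$, keep only the flow on $q$. Here $|q|\le\Delta/(1-\epsilon/8)\le(1+\epsilon/7)\Delta$.
- Otherwise keep both. Here $|q|\le2\Delta$, and both shares exceed $\epsilon/8$.

Each case retains at least half of the flow. ■

(Step 4) **Randomized rounding.** Give each bundle $b$ of session $c$ the *size*

$$g_b=\frac1{M\lceil\ln(8\Delta(c))\rceil}.$$

Split bundles into equal copies so that $y_b\le g_b$. Since $y_b\le4I$, the number of bundles remains polynomial. Let $m(b,l)=\sum_f\theta_b(f)m(f,l)$, which is at most $M$.

Select each bundle $b$ independently with probability $y_b/g_b$, and define

$$Y(b,l)=\sum_{\substack{b'\ne b\text{ selected}\\ g_{b'}\le g_b}}g_{b'}\,m(b',l).$$

*Keep* a selected bundle $b$ if $Y(b,l)\le8I$ for every link $l$ on its paths. Put $z(f)=\sum_{b\text{ kept}}g_b\theta_b(f)$.

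**Lemma 8:** We have $\mathbb E\{\sum_fz(f)\}\ge OPT^{LP}/4$. For every outcome, $\rho(z)\le9I^2$.

*Proof:* Fix a bundle $b$ of session $c$, and let $a=Mg_b\le1$. The variable $Y(b,l)$ is a sum of independent terms in $[0,a]$, and its mean is at most $4I$. The inequality $e^u\le1+(e-1)u$ on $[0,1]$ gives $\mathbb E\{e^{Y(b,l)/a}\}\le e^{4(e-1)I/a}$. Since $8-4(e-1)>1$, Markov's inequality yields

$$\Pr\{Y(b,l)>8I\}\le e^{-1/a}\le\frac1{8\Delta(c)}.$$

The paths of $b$ have at most $4\Delta(c)$ links, and the variables $Y(b,l)$ are independent of whether $b$ is selected. So $b$ is kept with probability at least $y_b/(2g_b)$. With Lemma 7, this proves the first claim.

For the second, fix a link $l$. List the pairs $(b,l')$ in which $b$ is kept and $l'\in\mathcal N(l)$ lies on a path of $b$, in non-increasing order of $g_b$. Scan the list, and mark a pair if its link conflicts with the link of no previously marked pair. At most $I$ pairs are marked.

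Every listed pair $(b',l')$ can be assigned to a marked pair $(b,l'')$ with $g_{b'}\le g_b$ and $l'\in\mathcal N(l'')$. The pairs assigned to $(b,l'')$ contribute at most

$$Y(b,l'')+g_b\,m(b,l'')\le8I+1\le9I$$

to $\sum_fz(f)m(f,l)$. Summing over the marked pairs proves the claim. ■

(Step 5) **Scaling and choosing the flow vector.** Set $\lambda=\epsilon z/(4320I^2)$. By Lemmas 5, 6 and 8, the expected total rate is $\Omega(\epsilon)OPT(\Delta())$, and $\rho(\lambda)\le\epsilon/480$.

Each flow of session $c$ with positive rate lies in a kept bundle. By Lemma 7, its length is at most $2\Delta(c)$ and its rate is $\Omega(\epsilon^2/\ln(8\Delta(c)))$. Bundles are kept or discarded whole, so the rate-weighted mean path length of $c$ is at most $(1+\epsilon/7)\Delta(c)$. Theorem 2(ii) now gives, for some $K=O(\epsilon^{-4})$,

$$\begin{aligned}
\overline D(c)&\le(1+\epsilon/4)(1+\epsilon/7)\Delta(c)+K\ln^2(8\Delta(c))\\
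&\le(1+\epsilon/2)\Delta(c)+K\ln^2(8\Delta(c)).
\end{aligned}$$

Since $\ln^2(8\Delta)=O(\sqrt\Delta)$, the last term is at most $\epsilon\Delta(c)/2$ once $\Delta(c)$ exceeds a suitable constant times $(K/\epsilon)^2$. Below that threshold it is $O(\epsilon^{-4}\log^2(2/\epsilon))$. This proves Theorem 4. ■

## VII. Conclusion and Open Problems

In the unit-disk model of [1], both approximation factors for DCTM can be made constant. For Poisson or Bernoulli traffic on general conflict graphs with interference degree at most $I\ge3$, the best polynomial-time throughput fraction at delay factor $1+\epsilon$ is $\epsilon/I$ up to a factor $O(\log^2(I/\epsilon))$, unless $NP\subseteq BPP$.

Three questions remain. First, the instances in Section IV are not geometric, and we do not know whether unit-disk networks must lose a factor of order $\epsilon$. Second, exposure of a token is a local condition, but our rounds process flows and stages in a global order. It would be useful to obtain the same delays from a local protocol without shared randomness. Third, the product form relies on pairwise conflicts, and an extension to SINR constraints would need a replacement for the heap.
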